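# On the Universality in Total Variation of Support Vector Machines and Delocalized Saddle Points under Smooth Unskewed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precise analysis of support vector machines (SVM) is usually carried out for Gaussian data. We show that the law of the entire solution survives outside this model. Consider a convex-concave min-max problem coupled through an $n\times p$ matrix whose i.i.d. entries have a suitably smooth law with the first three moments of a standard Gaussian. Suppose that, for a Gaussian matrix, with high probability a saddle point exists and each of its two blocks has coordinates $o((n+p)^{-3/7})$ relative to its norm. Then the laws of the saddle point under the two matrices are asymptotically equal in total variation. The objective need not be smooth, separable or strongly convex, and none of the three hypotheses (smooth entries, third moment, delocalization) can be dropped. For $n/p\to\delta$ and class means spread over the features, we verify delocalization for the hard-margin SVM below the separability threshold, for the soft-margin SVM when its Gaussian weight vector is nonzero with high probability, and for ridge logistic regression. We also treat the Lasso with Gaussian observation noise.

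## I. Introduction

When the numbers of samples and features are comparable, the performance of a large margin classifier can be predicted exactly. Kammoun and Alouini [1] did this for the SVM on a mixture of two isotropic Gaussians. They found the separability threshold and the limits of the margin, the bias and the error rate. Their tool, the convex Gaussian min-max theorem (CGMT) [2]–[4], applies once the classifier is written as a primary optimization problem
$$\min_w\max_u\ u^TXw+\psi(w,u). \tag{1}$$
They proposed this form as a route to optimization-based classifiers in general. The CGMT needs $X$ to be Gaussian, which raises the question of how much of the resulting picture depends on that assumption.

Earlier answers follow three approaches. The first is the Lindeberg replacement method [5]–[8]. Han and Shen [9] showed that $\ell_\infty$ bounds on the solution make it work for general regularized regression, and Montanari, Ruan, Saeed and Sohn [10] proved universality of the margin and test error of max-margin classifiers. The second is the leave-one-out method [11], with which Louart [12] recently obtained a central limit theorem for linear functionals of smooth, strongly convex estimators. The third is the analysis of iterative algorithms [13], [14].

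These works describe optimal costs, averages over coordinates, or a few coordinates at a time. To our knowledge, none controls the joint law of all coordinates. They do not determine, for instance, the law of the set of support vectors or the spacings between training margins.

Our contribution has a general part and an applied part. The general part, Theorem 1, covers every closed proper convex-concave $\psi$. If the entries of $X$ are i.i.d., smooth and unskewed, and the Gaussian solution is delocalized, then no test based on the solution can asymptotically distinguish $X$ from a Gaussian matrix. Delocalization has to be checked in the Gaussian model only.

In the applied part we check it for the two classifiers of [1], when they are nondegenerate and the class means are spread over the features, and for logistic regression and the Lasso. Every limit theorem in probability or in distribution about their Gaussian solutions then transfers, whatever the statistic and its scale. Several of the works above allow discrete or dependent features. Ours does not, and for discrete features its conclusion is false.

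The proof borrows several ideas. Writing the law of a solution through a Jacobian is the Kac–Rice method, used for empirical risks at exponential scale in [15], [16]. Four-moment matching [17], Gaussian-divisible entries [18] and the reverse heat flow [19] come from random matrix theory. Our expansion of an expected determinant is related to that of Godsil and Gutman [20]. The new ingredients are a derivative bound valid for all measurable statistics (Lemma 8) and a convexity inequality that removes the fourth moment (Lemma 10).

Section II formulates the problems, Section III states the results, and Section IV proves them. Three auxiliary lemmas are in the Appendix.

## II. Problem formulation

The labels $y_i\in\{\pm1\}$ are deterministic, with $n_1\ge1$ positive and $n_0\ge 1$ negative ones. The samples are
$$x_i=y_i\mu v+\sigma z_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
where $v$ is a unit vector, $\mu\ge0$ and $\sigma>0$. The matrix $Z$ with rows $z_i^T$ has i.i.d. entries of law $\nu$. The *Gaussian model* of [1] is $\nu=\mathcal N(0,1)$, and $\mathbb P_G$ denotes probability in that model. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $Q$ for the Gaussian tail function.

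### A. Hard Margin SVM

The hard-margin SVM solves
$$\min_{w,b}\|w\|^2\quad\text{subject to}\quad y_i(w^Tx_i+b)\ge1\ \text{ for all } i. \tag{2}$$

### B. Soft Margin SVM

For $\tau>0$, the soft-margin classifier solves
$$\min_{w,b}\ \|w\|^2+\frac\tau p\sum_{i=1}^n\ell\big(y_i(w^Tx_i+b)\big). \tag{3}$$
We allow any fixed convex Lipschitz loss $\ell\ge0$ with negative right derivative at $0$. The hinge loss $(1-t)_+$ gives the SVM, and $\log(1+e^{-t})$ gives logistic regression. Problem (2) has the same form, with $\ell$ the convex indicator of $[1,\infty)$.

In terms of the margins $r_i=y_i(\hat w^Tx_i+\hat b)$ and the dual coefficients $\lambda_i$, the optimality conditions are
$$2\hat w=\sum_i\lambda_iy_ix_i,\qquad \sum_i\lambda_iy_i=0,\qquad-\lambda_i\in\tfrac\tau p\,\partial\ell(r_i). \tag{4}$$
The vector $\hat w$ is unique. In case of ties we take the midpoint of the optimal biases and the dual vector of least norm. The *output* is $\mathcal O=(\hat w,\hat b,\lambda,r)$, or a symbol $\dagger$ if the problem is infeasible.

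### C. The primary problem

Let $\psi$ be a closed proper convex-concave function on $\mathbb R^p\times\mathbb R^n$, and let $N=n+p$. Define
$$\operatorname{Sol}(X)=(w,\ u,\ Xw,\ X^Tu),$$
where $(w,u)$ is the saddle point of least norm of (1). If there is no saddle point, set $\operatorname{Sol}(X)=\dagger$. The open set of *delocalized* quadruples is
$$\mathcal D_\eta=\big\{\|w\|_\infty<\eta\|w\|,\ \ \|u\|_\infty<\eta\|u\|\big\}.$$

Both classifiers have this form. Dualizing the loss and putting $u_i=-\sigma y_i\lambda_i$ gives (1) with $X=Z$ and
$$\psi(w,u)=\|w\|^2+\tfrac\mu\sigma(y^Tu)(v^Tw)-\psi_0(u). \tag{5}$$
Here $\psi_0$ is closed, proper and convex, and includes the constraint $\sum_i\lambda_iy_i=0$. The output $\mathcal O$ is a fixed measurable function of $\operatorname{Sol}(Z)$.

## III. Main results

**Assumption A-1.** The law $\nu$ has mean $0$, variance $1$ and third moment $0$, and one of the following holds.

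- (a) It is the law of $Y+\varepsilon g$, where $\varepsilon>0$, $g\sim\mathcal N(0,1)$ is independent of $Y$, and $\mathbb E|Y|^5<\infty$.
- (b) It has finite moments of all orders and a density $e^{-V}$, where $V$ is smooth and each derivative of $V$ is bounded by a polynomial.

After standardization, examples include the logistic law, the density proportional to $e^{-x^4}$, and a random sign plus Gaussian noise of any fixed positive variance.

**Theorem 1.** *Let $X$ have i.i.d. entries of a law $\nu$ satisfying A-1, and let $G$ have i.i.d. $\mathcal N(0,1)$ entries. There is a constant $C$, depending only on $\nu$, such that for all $n$, $p$, $\eta>0$ and every closed proper convex-concave $\psi$,*
$$d_{TV}\big(\operatorname{Sol}(X),\operatorname{Sol}(G)\big)\le C\Big(\mathbb P[\operatorname{Sol}(G)\notin\mathcal D_\eta]+N^3\eta^7\Big)^{1/2}.$$

*Proof.* See Sections IV-A to IV-E. ∎

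For $\eta$ of order $\sqrt{\log N/N}$, the second term contributes $N^{-1/4}(\log N)^{7/4}$.

**Remark 1 (the hypotheses are needed).** Take $n=p$ and $\psi=\|w\|^2/2$, with $u$ constrained to equal $\mathbf 1/\sqrt n$. Then $w=-X^Tu$, and the Gaussian solution is delocalized.

- If the entries are random signs, then $w$ is discrete and the distance equals $1$.
- If $\nu$ is as in A-1(b) but has third moment $\kappa_3\ne0$, then $p^{-1/2}\sum_jw_j^3$ converges to $\mathcal N(-\kappa_3,15)$ by Lyapunov's theorem. The Gaussian limit is $\mathcal N(0,15)$, so the distance does not vanish.
- If $w$ is also constrained to be the first basis vector, delocalization fails. Then $Xw$ is a column of $X$, and the distance tends to $1$ for every non-Gaussian $\nu$.

The classifiers are studied in the following regime.

**Assumption A-2.** The parameters $\mu,\sigma,\tau$ are fixed, $n/p\to\delta\in(0,\infty)$, $n_k/n\to\pi_k>0$ for $k=0,1$, and $\|v\|_\infty=o(n^{-3/7})$.

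We write $\mathcal O^\nu$ and $\mathcal O^G$ for the outputs in the two models, and set
$$a_n=n^{3/2}\big(\|v\|_\infty+\sqrt{\log n/n}\big)^{7/2}.$$
Under A-2, $a_n\to0$.

### A. Hard Margin SVM

**Theorem 2.** *Under A-1 and A-2, the hard-margin SVM satisfies*
$$d_{TV}(\mathcal O^\nu,\mathcal O^G)\le C\big(a_n+\mathbb P_G[\text{the data are not separable}]^{1/2}\big),$$
*where $C$ does not depend on $n$.*

*Proof.* See Section IV-F. ∎

By [1, Theorem 2], Gaussian data are separable with probability tending to one when $\delta<\delta^\star$, where
$$\frac1{\delta^\star}=\inf_{0\le\rho<1,\ t\in\mathbb R}\frac{\pi_1\mathbb E(g-\frac{\rho\mu}\sigma-t)_+^2+\pi_0\mathbb E(g-\frac{\rho\mu}\sigma+t)_+^2}{1-\rho^2}.$$
So the distance tends to zero in this whole region. The set of support vectors, its exact cardinality and the ordered dual coefficients have asymptotically the same joint law in both models. Exact symmetries of the Gaussian model also carry over, as follows.

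**Corollary 3.** *Assume A-1, A-2 and $\delta<\delta^\star$.*

1. *The direction of the projection of $\hat w$ on $v^\perp$ is within $o(1)$ in total variation of the uniform law on the unit sphere of $v^\perp$.*
2. *Let $J=\{j:v_j=0\}$ and suppose $|J|\to\infty$. Any $o(|J|)$ prescribed coordinates of $\sqrt{|J|}\,\hat w_J/\|\hat w_J\|$ are within $o(1)$ in total variation of independent standard Gaussians.*
3. *Let $I=\{i:r_i>1\}$, $c_i=\mu v^T\hat w+y_i\hat b$, and*
$$U_i=Q\Big(\frac{r_i-c_i}{\sigma\|\hat w\|}\Big)\Big/Q\Big(\frac{1-c_i}{\sigma\|\hat w\|}\Big),\qquad i\in I.$$
*Up to $o(1)$ in total variation, the $U_i$ are, given $I$, independent and uniform on $(0,1)$. If also $\delta>1$, the rescaled gaps $|I|(1-U_i)$ converge to a Poisson process of rate one, and $-\log(|I|\min_iU_i)$ converges to the Gumbel law.*

### B. Soft Margin SVM

**Theorem 4.** *Under A-1 and A-2, the classifier (3) satisfies*
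$$d_{TV}(\mathcal O^\nu,\mathcal O^G)\le C\big(a_n+\mathbb P_G[\hat w=0]^{1/2}\big).$$
*Moreover, $\mathbb P_G[\hat w=0]=0$ if $\ell$ is differentiable, or if $\ell$ is the hinge loss and $n_0=n_1$.*

*Proof.* See Section IV-G. ∎

The last term in the bound appears because the hinge loss can give $\hat w=0$ on imbalanced classes [21].

**Corollary 5 (misclassification rate).** *Assume A-1 and A-2, and that the bound of Theorem 2 or 4 tends to zero. If the test error of that classifier converges in probability in the Gaussian model, it converges to the same limit when both training and test noise have law $\nu$.*

### C. The Lasso

Theorem 1 also applies to penalties that are neither strongly convex nor rotation invariant.

**Theorem 6.** *Assume A-1 and $n/p\to\delta\in(0,\infty)$, and fix $\sigma,\tau>0$. Observe $y=Z\beta+\sigma\zeta$, with $\zeta\sim\mathcal N(0,I_n)$ independent of $Z$. Let $\hat\beta$ minimize $\frac12\|y-Zb\|^2+\tau\sqrt n\|b\|_1$ over $b\in\mathbb R^p$. Uniformly in $\beta$, the law of $(\hat\beta,\,y-Z\hat\beta)$ is within $Cn^{-1/4}(\log n)^{7/4}$ in total variation of its law under a Gaussian design.*

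*Proof.* See Section IV-H. ∎

## IV. Technical Proofs

Put $\omega=N^3\eta^7$ and $\chi=\mathbf 1_{\mathcal D_\eta}$. Theorem 1 is trivial if $\omega>1$. It is also trivial if $\eta<N^{-1/2}$, since $\mathcal D_\eta$ is then empty. We therefore assume $N^{-1/2}\le\eta\le N^{-3/7}$, which gives
$$N^{-1/2}\le\omega\le1,\qquad N^2\eta^5\le\omega,\qquad N^4\eta^{10}\le\omega. \tag{6}$$
By enlarging $C$ we may take $N$ large. Until Section IV-F, constants depend only on $\nu$ and on orders of derivatives.

### A. Reduction to regular problems

For $z=(w,u)$ let $S(X)z=(X^Tu,-Xw)$. The matrix $S(X)$ is skew-symmetric and has rank $2\operatorname{rank}X$. The saddle points of (1) are the zeros of $\mathcal A+S(X)$, where $\mathcal A=(\partial_w\psi,-\partial_u\psi)$ is maximal monotone [22].

A *regular problem* is an equation
$$\mathcal A(z)+S(X)z=\xi, \tag{7}$$
in which $\mathcal A:\mathbb R^N\to\mathbb R^N$ is $C^1$ and strongly monotone, and $\xi$ is independent of $X$ and has a density. Its solution is unique, and we again denote the associated quadruple by $\operatorname{Sol}(X)$. We will prove that every regular problem and every Borel $F$ with $|F|\le\chi$ satisfy
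$$|\mathbb EF(\operatorname{Sol}(X))-\mathbb EF(\operatorname{Sol}(G))|\le C\big(1-\mathbb E\chi(\operatorname{Sol}(G))+\omega\big)^{1/2}. \tag{8}$$

This implies Theorem 1. Indeed, take continuous $F$ and $F_0$ with compact support in $\mathcal D_\eta$, $|F|\le1$ and $0\le F_0\le1$, both extended by $0$ at $\dagger$. Inequality (8) remains true with $F_0$ in place of $\chi$. By Lemma 12 and dominated convergence, it passes to the original problem.

Now let $F_0$ increase to $\chi$ and take the supremum over $F$. This bounds the variation norm of the difference of the two laws restricted to $\mathcal D_\eta$. The total variation distance is at most that norm plus $\mathbb P[\operatorname{Sol}(G)\notin\mathcal D_\eta]$.

### B. The Gaussian matrix given the solution

Fix a regular problem and $\varepsilon>0$. For deterministic $Y\in\mathbb R^{n\times p}$ define the smooth function
$$\Phi_F(Y)=\mathbb E\,F(\operatorname{Sol}(Y+\varepsilon G)).$$
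Let $(w,u)$ solve (7) with $X=Y+\varepsilon G$, and put $\bar w=w/\|w\|$ and $\bar u=u/\|u\|$. Define complementary orthogonal projections on matrices by
$$\Pi^\perp B=(I-\bar u\bar u^T)B(I-\bar w\bar w^T),\qquad \Pi B=B-\Pi^\perp B.$$
The matrix $m=\Pi G$ has rank at most two and determines $Gw$ and $G^Tu$. Hence $\operatorname{Sol}(X)$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $(w,u,m)$. Let $\gamma$ denote an independent standard Gaussian $n\times p$ matrix.

**Lemma 7.** *There is a positive polynomial $P$ on $\mathbb R^{n\times p}$, with $\mathcal F$-measurable coefficients and $\mathbb E_\gamma P(\gamma)=1$, such that for integrable $\varphi$,*
$$\mathbb E[\varphi(G)\mid\mathcal F]=\mathbb E_\gamma[\varphi(m+\Pi^\perp\gamma)P(\gamma)].$$
*It depends only on $\Pi^\perp\gamma$, and its degree along any direction $B$ is at most $2\operatorname{rank}B$.*

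*Proof.* The map $z\mapsto\mathcal A(z)+S(X)z$ is $C^1$ and strongly monotone, so it is a diffeomorphism. Its Jacobian matrix has a positive definite symmetric part. Therefore
$$\Delta_z(G)=\det\big(\nabla\mathcal A(z)+S(Y+\varepsilon G)\big)>0.$$
If $f_\xi$ is the density of $\xi$, then $z$ given $G$ has density $f_\xi(\mathcal A(z)+S(X)z)\Delta_z(G)$. In particular $w,u\neq0$ almost surely.

For fixed $z$ we have $S(\Pi^\perp G)z=0$, so the first factor depends on $G$ only through $\Pi G$. The matrices $\Pi G$ and $\Pi^\perp G$ are independent under the Gaussian measure. Fubini's theorem gives the claim with $P(\gamma)$ proportional to $\Delta_z(m+\Pi^\perp\gamma)$.

Replacing $\gamma$ by $\gamma+tB$ adds $t\varepsilon S(\Pi^\perp B)$ inside the determinant. This matrix has rank at most $2\operatorname{rank}B$, which bounds the degree in $t$. ∎

Define
$$K(B)=e^{\langle B,m\rangle-\|\Pi B\|^2/2},\qquad R(B)=\mathbb E_\gamma P(\gamma+B),\qquad L=KR.$$
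Lemma 7 and a shift of $\gamma$ show that, for deterministic $B$,
$$L(B)=\mathbb E\big[e^{\langle B,G\rangle-\|B\|^2/2}\mid\mathcal F\big],\qquad\text{so that}\qquad\mathbb EL(B)=1. \tag{9}$$
A shift of $G$ gives $\Phi_F(Y+\varepsilon B)=\mathbb E[FL(B)]$, where $F$ is evaluated at $\operatorname{Sol}(Y+\varepsilon G)$.

We index matrix entries by $e,f$, with basis matrices $E_e$ and partial derivatives $\partial_e$. Differentiation under the Gaussian integrals yields
$$\varepsilon^{a+b}\,\partial_e^a\partial_f^b\Phi_F(Y)=\mathbb E\big[F\,\partial_e^a\partial_f^bL(0)\big]. \tag{10}$$

### C. Derivative bounds and four matching moments

Put $q_{ef}=\langle\Pi E_e,E_f\rangle$. For $e=(i,j)$ we have $q_{ee}=1-(1-\bar u_i^2)(1-\bar w_j^2)$. Hence $|q_{ef}|\le2\eta^2$ on $\mathcal D_\eta$. If $f=(k,l)$ lies in another row and another column, then on $\mathcal D_\eta$
$$|q_{ef}|=|\bar u_i\bar u_k\bar w_j\bar w_l|\le\eta^4. \tag{11}$$

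**Lemma 8.** *For all entries $e,f$, possibly equal, and all $a,b\ge0$,*
$$\mathbb E\big[\chi\,e^{(|m_e|+|m_f|)/\eta}\,|\partial_e^a\partial_f^bR(0)|\big]\le C\eta^{a+b}. \tag{12}$$
*Consequently $|\partial_e^a\partial_f^b\Phi_F(Y)|\le C(\eta/\varepsilon)^{a+b}$ for all $Y$ and all Borel $F$ with $|F|\le\chi$.*

*Proof.* Let $B_{st}=(sE_e+tE_f)/\eta$. By Lemma 7, $R(B_{st})$ is a positive polynomial of degree at most two in each of $s$ and $t$. Consider the nine points with $|s|,|t|\in\{1,2,3\}$ at which $s$ has the sign of $m_e$ and $t$ has the sign of $m_f$. By Lagrange interpolation and positivity, each coefficient of the polynomial is at most, in absolute value, $C$ times the sum of its values at these points.

At these points $\langle B_{st},m\rangle\ge(|m_e|+|m_f|)/\eta$, and on $\mathcal D_\eta$ we have $\|\Pi B_{st}\|^2\le72$. The random variable in (12) is therefore at most
$$C\eta^{a+b}\sum_{s,t\in\{\pm1,\pm2,\pm3\}}L(B_{st}).$$
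Each summand has mean one by (9). This proves (12).

Inequality (12) gives a *counting rule*. Assign weight one to $m_e,m_f$, weight two to $q_{ee},q_{ef},q_{ff}$, and weight $a+b$ to $\partial_e^a\partial_f^bR(0)$. If a product $W$ of such factors has total weight $k$ and contains at most one derivative of $R$, then $\mathbb E[\chi|W|]\le C\eta^k$. (Recall that $R(0)=1$.)

By Leibniz's rule, $\partial_e^a\partial_f^bL(0)$ is a combination of such products of weight $a+b$. The second claim follows from (10). ∎

**Lemma 9.** *Let $\varepsilon\ge\eta$. Let $Y$ and $Y'$ each have i.i.d. entries, and suppose that the first four moments of their entries differ by at most $d$. Then, for $|F|\le\chi$,*
$$|\mathbb E\Phi_F(Y)-\mathbb E\Phi_F(Y')|\le CN^2\Big[d+(\eta/\varepsilon)^5\big(\mathbb E|Y_{11}|^5+\mathbb E|Y'_{11}|^5\big)\Big].$$

*Proof.* Replace the $np$ entries one at a time. At each step, expand $\Phi_F$ to fourth order in that entry around zero, and bound the coefficients and the remainder by Lemma 8. ∎

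With only three matching moments, the same argument gives the error $N^2\eta^4$, which is at least one. The next subsection overcomes this.

### D. A convexity inequality

Let $T=\sum_e\partial_e^4$ and $T_2=\sum_{e\ne f}\partial_e^4\partial_f^4$, the second sum being over ordered pairs.

**Lemma 10.** *For all $Y$ and all Borel $F$ with $|F|\le\chi$,*
$$\big(T\Phi_F(Y)\big)^2\le2\,T_2\Phi_\chi(Y)+C\varepsilon^{-8}\omega.$$

*Proof.* Put $A=TL(0)$ and $A_2=T_2L(0)$. By (10) and the Cauchy–Schwarz inequality, it suffices to show that
$$\mathbb E[\chi A^2]\le2\,\mathbb E[\chi A_2]+C\omega. \tag{13}$$
Call a random variable $W$ *negligible* if $\mathbb E[\chi|W|]\le C\omega$.

*1) Decoupling.* Let $h_k(e)=\partial_e^kK(0)$. It has weight $k$; for example $h_3(e)=m_e^3-3m_eq_{ee}$. Since $\partial_e^3R=0$, Leibniz's rule gives $A=DR(0)$, where
$$D=D_0+\partial_\alpha,\qquad D_0=\sum_e\big(h_4(e)+6h_2(e)\partial_e^2\big),\qquad\alpha_e=4h_3(e).$$
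Here $\partial_\alpha$ is the derivative in the direction of the matrix $\alpha$. Given $\mathcal F$, these operators have constant coefficients.

We claim that $A_2-D^2R(0)$ is negligible. Adding the terms $e=f$ to $A_2$ costs at most $CN^2\eta^8$, by the counting rule. Next,
$$L(sE_e+tE_f)=K(sE_e)\,K(tE_f)\,R(sE_e+tE_f)\,e^{-stq_{ef}}.$$
Apply $\partial_s^4\partial_t^4$ at zero and sum over all $e,f$. The terms in which the last factor is not differentiated add up to $D^2R(0)$. Every other term is $q_{ef}$ times a product of weight six.

At most $N^3$ pairs share a row or a column, and they contribute at most $CN^3\eta^8$. By (11), the other pairs contribute at most $CN^4\eta^{10}$. The claim follows from (6).

*2) Removing $\partial_\alpha$.* The $n\times p$ matrices $(m_e)$ and $(q_{ee})$ both have rank at most two. So $(m_e^3)$ and $(m_eq_{ee})$ have rank at most four, and $\operatorname{rank}\alpha\le8$. By Lemma 7, $P$ and $\partial_e^2P$ have degree at most $16$ along $\alpha$. Both are nonnegative, the second because it is twice the quadratic coefficient of a positive polynomial of degree at most two. Lemma 13 gives
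$$|\partial_\alpha R(0)|\le C\|\alpha\|,\qquad|\partial_\alpha^2R(0)|\le C\|\alpha\|^2,\qquad|\partial_\alpha D_0R(0)|\le C\|\alpha\|\,\Gamma,$$
where $\Gamma=\sum_e\big(|h_4(e)|+|h_2(e)|\,\partial_e^2R(0)\big)$. By the counting rule,
$$\mathbb E[\chi\|\alpha\|^2]\le CN^2\eta^6,\qquad\mathbb E[\chi\Gamma]\le CN^2\eta^4,\qquad\mathbb E[\chi\Gamma\|\alpha\|^2]\le CN^4\eta^{10}.$$
The last two bounds and the Cauchy–Schwarz inequality give $\mathbb E[\chi\Gamma\|\alpha\|]\le CN^3\eta^7$. Hence $(\partial_\alpha R(0))^2$ and $D^2R(0)-D_0^2R(0)$ are negligible.

*3) Positivity.* For a set $M$ of entries, let $c_M$ be the coefficient of the monomial $\prod_{e\in M}\gamma_e^2$ in $P$. Set $\gamma_e=t$ on $M$ and $\gamma_e=0$ elsewhere, and let $t\to\infty$. Since $P$ is positive and has degree at most two in each variable, $c_M\ge0$. Also $\sum_Mc_M=\mathbb E_\gamma P=1$.

Thus $(c_M)$ is the law of a random set $\mathcal M$. Taking Gaussian expectations term by term gives
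$$\partial_e^2R(0)=2\,\mathbb P_{\mathcal M}[e\in\mathcal M],\qquad\partial_e^2\partial_f^2R(0)=4\,\mathbb P_{\mathcal M}[e,f\in\mathcal M]\quad(e\ne f).$$
Put $H=\sum_eh_4(e)+12\sum_{e\in\mathcal M}h_2(e)$. Using $\partial_e^4R=0$, we find
$$D_0R(0)=\mathbb E_{\mathcal M}H,\qquad D_0^2R(0)=\mathbb E_{\mathcal M}H^2-72\sum_eh_2(e)^2\,\partial_e^2R(0).$$
The last sum has at most $N^2$ terms of weight six, so it is negligible. Finally,
$$A^2\le2(\mathbb E_{\mathcal M}H)^2+2(\partial_\alpha R(0))^2\le2\,\mathbb E_{\mathcal M}H^2+2(\partial_\alpha R(0))^2.$$
By the three steps, the right side equals $2A_2$ up to a negligible term. This proves (13). ∎

### E. Proof of Theorem 1

*1) An interpolating family.* Since $\nu$ has a density and variance one, its fourth moment $\mu_4$ exceeds $1$. Fix $\varepsilon\in(0,1)$ so small that $3-2(1-\varepsilon^2)^2<\mu_4$. In case A-1(a), also take it no larger than the $\varepsilon$ appearing there.

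Let $\nu_-$ be uniform on $\{\pm\sqrt{1-\varepsilon^2}\}$. Let $\nu_+$ be a symmetric three-point law with the same variance and a large fourth moment. Let $Y_\theta$ have i.i.d. entries of law $\nu_\theta=(1-\theta)\nu_-+\theta\nu_+$, and define
$$J_F(\theta)=\mathbb E\Phi_F(Y_\theta),\qquad0\le\theta\le1.$$
The entries of $Y_\theta+\varepsilon G$ have first three moments $0,1,0$. Their fourth moment is affine in $\theta$ and equals $3-2(1-\varepsilon^2)^2$ at $\theta=0$. If the fourth moment of $\nu_+$ is large enough, it equals $3$ at some $\theta_0\in(0,1)$ and $\mu_4$ at some $\theta_1\in(0,1)$.

*2) The two matching points.* Write $G$ in law as $\sqrt{1-\varepsilon^2}\,G'+\varepsilon G$, with $G'$ an independent copy. Lemma 9 gives, for $|F|\le\chi$,
$$|J_F(\theta_0)-\mathbb EF(\operatorname{Sol}(G))|\le C\omega. \tag{14}$$
We also have
$$|J_F(\theta_1)-\mathbb EF(\operatorname{Sol}(X))|\le C\sqrt\omega. \tag{15}$$
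In case (a), this follows from Lemma 9 in the same way.

In case (b), apply Lemma 14 with $t=N^{-1/20}$. The matrix $X$ is within $CN^2t^{60}=C/N$ in total variation of a matrix $Y'+\sqrt t\,G$. For large $N$, we can write $Y_{\theta_1}+\varepsilon G$ in law as $Y''+\sqrt t\,G$. The entries of $Y'$ and $Y''$ have bounded fifth moments. Their first four moments differ by at most $Ct^{60}$, because this holds after the common Gaussian part is added. Lemma 9, with $\sqrt t$ in place of $\varepsilon$, bounds the error by
$$C/N+CN^{17/8}\eta^5=C/N+C\sqrt\omega\,N^{5/8}\eta^{3/2}.$$
Since $\eta^{3/2}\le N^{-9/14}$, this proves (15).

*3) A differential inequality.* Let $\kappa=\frac1{24}\int x^4\,d(\nu_+-\nu_-)$. The functional $\varphi\mapsto\int\varphi\,d(\nu_+-\nu_-)$ vanishes on cubic polynomials, so it is bounded by $C\|\varphi^{(4)}\|_\infty$. By symmetry, it agrees with $\varphi\mapsto\kappa\int\varphi^{(4)}d\nu_\theta$ on polynomials of degree at most five. The two functionals therefore differ by at most $C\|\varphi^{(6)}\|_\infty$.

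Differentiating the product measure in $\theta$ applies the first functional to one entry. Differentiating twice applies it to two distinct entries. Replace it by the second functional, one entry at a time. Lemma 8 gives
$$J_F'(\theta)=\kappa\,\mathbb E\,T\Phi_F(Y_\theta)+O(N^2\eta^6),$$
$$J_\chi''(\theta)=\kappa^2\,\mathbb E\,T_2\Phi_\chi(Y_\theta)+O(N^4\eta^{10}).$$
By Jensen's inequality, Lemma 10 and (6),
$$J_F'(\theta)^2\le4J_\chi''(\theta)+C\omega. \tag{16}$$

*4) Concluding.* Inequality (16) says that $J_\chi$, the probability of delocalization, is almost convex. It is at most one. If it is close to one at the interior point $\theta_0$, it must be almost flat, and (16) then forces $J_F$ to be almost flat too.

To quantify this, let $k(\theta)=\min(\theta,\theta_0)(1-\max(\theta,\theta_0))$. Integration by parts gives
$$\int_0^1kJ_\chi''\,d\theta=(1-\theta_0)J_\chi(0)+\theta_0J_\chi(1)-J_\chi(\theta_0)\le1-J_\chi(\theta_0).$$
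Multiply (16) by $k$ and integrate over $[0,1]$. Between $\theta_0$ and $\theta_1$, the function $k$ is bounded below by a positive constant. By the Cauchy–Schwarz inequality,
$$|J_F(\theta_1)-J_F(\theta_0)|\le C\big(1-J_\chi(\theta_0)+\omega\big)^{1/2}.$$
Combine this with (15), and with (14) for both $F$ and $\chi$. We obtain (8), and Theorem 1 is proved. ∎

### F. Hard Margin SVM

It remains to check delocalization in Gaussian models. From here on, the constants $c,C>0$ may depend on the fixed model parameters.

**Lemma 11.** *Consider (1) with $X=G$. Let $\mathcal E$ be the event that $\operatorname{Sol}(G)\ne\dagger$, that $w$ and $u$ are nonzero, and that $G^Tu$ is a multiple of $w$. Then, for each $i$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\exp\Big(\frac{p\bar u_i^2}4-\frac{(G\bar w)_i^2}2\Big)\Big]\le3.$$
*The same holds with $(w,u,G,p)$ replaced by $(u,w,G^T,n)$.*

*Proof.* First take a regular problem, with $Y=0$ and $\varepsilon=1$. Row $i$ of $G$ decomposes as
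$$G_i=(G\bar w)_i\,\bar w+d+\zeta,\qquad d=\bar u_i(I-\bar w\bar w^T)G^T\bar u,$$
where $\zeta$ is row $i$ of $\Pi^\perp G$. Both $d$ and $\zeta$ are orthogonal to $\bar w$. With $\beta=1+1/p$,
$$\|G_i\|^2\le(G\bar w)_i^2+(p+1)\|d\|^2+\beta\|\zeta\|^2.$$

Let $s=1-\bar u_i^2$, and let $a$ be column $i$ of $I-\bar u\bar u^T$. The vector $\zeta$ records the component of $\Pi^\perp G$ in the space of rank-one matrices $ax^T$ with $x\perp\bar w$. By Lemma 7, its law given $\mathcal F$ is $\mathcal N(0,sI_{p-1})$ on $\bar w^\perp$, reweighted by a nonnegative polynomial $P_0$ of total degree at most two.

For $\zeta_0\sim\mathcal N(0,sI_{p-1})$ we have $\mathbb EP_0(t\zeta_0)=P_0(0)+t^2c_0$, where both coefficients are nonnegative and sum to one. So $\mathbb EP_0(t\zeta_0)\ge t^2$ for $0\le t\le1$. Rescaling the Gaussian integral gives
$$\mathbb E[e^{-\beta\|\zeta\|^2/2}\mid\mathcal F]\ge(1+\beta s)^{-(p+1)/2}\ge\tfrac12\,2^{-(p+1)/2}e^{p\bar u_i^2/4}.$$
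Here we used $1+\beta s\le\beta(2-\bar u_i^2)$ and $\beta^{(p+1)/2}\le2$. Since $\mathbb Ee^{-\|G_i\|^2/2}=2^{-p/2}$,
$$\mathbb E\exp\Big(\frac{p\bar u_i^2}4-\frac{(G\bar w)_i^2}2-\frac{(p+1)\|d\|^2}2\Big)\le2\sqrt2.$$
The integrand is a continuous function of $\operatorname{Sol}(G)$ where $w,u\ne0$. Lemma 12 and Fatou's lemma carry the bound to the original problem, in which $d=0$ on $\mathcal E$. Exchanging the two players gives the second statement. ∎

*Proof of Theorem 2.* Work in the Gaussian model and write $\hat w=w_1v+w_\perp$.

*1) The weights.* The law of $\hat w$ is invariant under orthogonal maps fixing $v$. So the direction of $w_\perp$, when it is nonzero, is uniform in $v^\perp$. Outside an event of probability $C/n$,
$$\|\hat w\|_\infty\le\big(\|v\|_\infty+C\sqrt{\log n/n}\big)\|\hat w\|. \tag{17}$$

*2) A lower bound on $\|w_\perp\|$.* Let $G$ be the $n\times(p-1)$ noise matrix in an orthonormal basis of $v^\perp$. It is independent of the numbers $v^Tx_i$. Outside an event of probability $C/n$, the following hold:

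- $\|G\|_{op}\le C\sqrt n$ and $\max_i|v^Tx_i|\le C\sqrt{\log n}$;
- each class contains at least $cn$ samples with $v^Tx_i\ge1$ and at least $cn$ with $v^Tx_i\le-1$.

Suppose also that the data are separable. Choose a class in which $y_i\hat b=-|\hat b|$. It contains $cn$ samples with $y_iw_1v^Tx_i\le-|w_1|$. Averaging their constraints gives
$$1+|\hat b|+|w_1|\le C\|w_\perp\|. \tag{18}$$

*3) The dual coefficients.* Condition on the numbers $v^Tx_i$ and minimize over $w_1$ explicitly. This leaves the primary objective $u^TGw_\perp+\|w_\perp\|^2-\tilde\psi_0(u)$, with $\tilde\psi_0$ closed, proper and convex. It has the same dual problem as before, and its saddle points satisfy $G^Tu=-2w_\perp$.

Put $t_i=(Gw_\perp)_i/\|w_\perp\|$. By Lemma 11, Markov's inequality and a union bound, outside a further event of probability $3/n$,
$$(p-1)\bar u_i^2\le2t_i^2+8\log n\qquad\text{for all }i.$$
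If $u_i\ne0$, constraint $i$ is active, that is,
$$1=y_i\hat b+y_iw_1v^Tx_i+\sigma y_it_i\|w_\perp\|.$$
By (18), this implies $|t_i|\le C\sqrt{\log n}$. Hence $\|\bar u\|_\infty\le C\sqrt{\log n/n}$.

With $\eta=C(\|v\|_\infty+\sqrt{\log n/n})$, we have shown that
$$\mathbb P_G[\operatorname{Sol}(Z)\notin\mathcal D_\eta]\le\mathbb P_G[\text{the data are not separable}]+C/n.$$
Theorem 1 completes the proof. ∎

*Proof of Corollary 3.* By Theorem 2, we may work in the Gaussian model. Part 1 follows from rotation invariance and (18).

Part 2 then follows from the bound of Diaconis and Freedman [23]: for $k\le d-4$, any $k$ coordinates of a uniform point on the sphere of radius $\sqrt d$ in $\mathbb R^d$ are within $2(k+3)/(d-k-3)$ in total variation of independent standard Gaussians.

For Part 3, fix a set $I_0$. The event $I=I_0$ occurs exactly when two conditions hold. First, the samples outside $I_0$ include both labels and all have margin one under their own SVM. Second, every sample in $I_0$ has margin above one under that same classifier.

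Condition on this event and on the samples outside $I_0$. The margins $r_i$, $i\in I_0$, are then independent $\mathcal N(c_i,\sigma^2\|\hat w\|^2)$ variables conditioned to exceed one. So the $U_i$ are independent and uniform.

By general position, at most $p+1$ constraints are active. Thus $|I|\to\infty$ when $\delta>1$, and the two limits are the classical ones for uniform order statistics. ∎

### G. Soft Margin SVM

*Proof of Theorem 4.* In the Gaussian model, (17) holds as before. By (4) and the Lipschitz property, $\|\lambda\|_\infty\le C/n$. To apply Theorem 1, it therefore suffices to show that $\|\lambda\|\ge c/\sqrt n$ whenever the data matrix has operator norm at most $C\sqrt n$. This event has probability at least $1-e^{-cn}$.

Choose $t_0,c_0>0$ such that all subgradients of $\ell$ on $(-\infty,t_0]$ are at most $-c_0$. Suppose that $\|\lambda\|\le c_1/\sqrt n$. By (4), $\|\hat w\|\le Cc_1$, and so $\sum_i(\hat w^Tx_i)^2\le Cc_1^2n$.

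Take a class in which $y_i\hat b\le0$. If $c_1$ is small enough, at least half of its samples have $r_i\le t_0$, and hence $\lambda_i\ge c_0\tau/p$. This gives $\|\lambda\|\ge c_2/\sqrt n$. In every case, $\|\lambda\|\ge\min(c_1,c_2)/\sqrt n$, as required.

For the last assertion, suppose that $\hat w=0$. If $\ell$ is differentiable, (4) shows that $\lambda$ is nonzero and constant on each class. The same is true for the hinge loss with $n_0=n_1$, because then $\hat b=0$. In both cases (4) forces the two sample means to coincide, which has probability zero. ∎

*Proof of Corollary 5.* In the Gaussian model, the error on the class with label $y$ is
$$Q\Big(\frac{\mu v^T\hat w+y\hat b}{\sigma\|\hat w\|}\Big).$$
By the Berry–Esseen theorem, test noise of law $\nu$ changes it by at most $C\|\hat w\|_\infty/\|\hat w\|$. Both quantities are functions of $\mathcal O$. The second tends to zero in probability by (17) and the total variation bound, and the same bound transfers the limit of the first. ∎

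### H. The Lasso

*Proof of Theorem 6.* The minimizer is almost surely unique because the design has a density [24]. Put $w=\hat\beta-\beta$ and $u=Zw-\sigma\zeta$. Given $\zeta$, this pair is the saddle point of (1) with
$$\psi(w,u)=\tau\sqrt n\,\|\beta+w\|_1-\sigma\zeta^Tu-\|u\|^2/2.$$
Optimality gives $|(Z^Tu)_j|\le\tau\sqrt n$, with equality when $\hat\beta_j\ne0$.

Now let $Z=G$. Each statement below holds outside an event of probability $C/n$, uniformly in $\beta$. We use $\|G\|_{op}\le C\sqrt n$ throughout.

First, at least $cn$ indices satisfy $\sigma|(G^T\zeta)_j|\ge(\tau+1)\sqrt n$. For these indices $|(G^TGw)_j|\ge\sqrt n$. Hence $\|w\|\ge c$.

Second, $\|u\|\ge c\sqrt n$. If $\hat\beta$ has more than $k=\lfloor c_1n\rfloor$ nonzero entries, this follows from $\|G^Tu\|\ge\tau\sqrt{nk}$. Otherwise, $\|u\|$ is at least the distance from $y$ to the span of some $k$ columns. Given $G$, and for $c_1\le1/2$, each such distance is below $\sigma\sqrt n/2$ with probability at most $e^{-c_2n}$, where $c_2$ is absolute. A union bound applies once $c_1$ is small.

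Third, regard $[G,\zeta]$ as the Gaussian matrix and $\tilde w=(w,-\sigma)$ as the primal variable, with its last coordinate constrained. Then $[G,\zeta]\tilde w=u$. The second form of Lemma 11 gives, for all $j\le p$,
$$\frac{nw_j^2}{\|w\|^2+\sigma^2}\le\frac{2(G^Tu)_j^2}{\|u\|^2}+8\log n\le C\log n.$$
Since $\|w\|\ge c$, we get $\|\bar w\|_\infty\le C\sqrt{\log n/n}$.

The law of $[G,\zeta]$ is invariant under left rotations, so $\bar u$ is uniform on the sphere and obeys the same bound. Apply Theorem 1 given $\zeta$ with $\eta=C\sqrt{\log n/n}$, and average over $\zeta$ using Jensen's inequality. ∎

### I. Main differences with earlier universality proofs

- *Discontinuous statistics.* The usual Lindeberg argument differentiates a smoothed cost or a smooth function of the solution. In (10), all derivatives fall on the law of the solution, so $F$ can be the indicator of any Borel subset of $\mathcal D_\eta$.
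- *Lack of curvature.* No inverse Hessian is estimated. Convexity makes the solution of (7) unique and its Jacobian positive. Together with the identity $\mathbb EL=1$, this gives the required bounds.
- *Non-Gaussian a priori estimates.* None is needed, because delocalization is itself one of the events being transferred.

## V. Conclusion

For smooth, unskewed i.i.d. entries, a convex-concave primary problem with a delocalized Gaussian solution has asymptotically the same solution law as its Gaussian counterpart. Under the conditions of Theorems 2 and 4, the Gaussian analysis of the SVM therefore describes the whole trained classifier, including its support vectors and individual margins.

We do not know whether the exponent $3/7$ or the rate $n^{-1/4}$ is optimal. It also remains open how skewness changes the law of the solution, and which discontinuous statistics stay universal for discrete features.

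## Appendix: Technical Lemmas

**Lemma 12.** *Let $\mathcal A$ be maximal monotone. There are regular problems, indexed by $t_1,t_2,t_3>0$, with the following property for every $X$. As $t_1\to0$, then $t_2\to0$, then $t_3\to0$, their solutions converge to the zero of least norm of $\mathcal A+S(X)$ if a zero exists, and tend to infinity otherwise.*

*Proof.* Let $\mathcal A_{t_2}=(I-(I+t_2\mathcal A)^{-1})/t_2$ be the Yosida approximation, which is monotone and Lipschitz. Convolve it with a smooth probability density supported in the ball of radius $t_1$, and add $t_3I$. Take $\xi=t_1\xi_0$ with $\xi_0$ standard Gaussian. This defines a regular problem.

By strong monotonicity, as $t_1\to0$ its solution tends to the zero of $\mathcal A_{t_2}+t_3I+S(X)$.

Let $z$ be the zero of $\mathcal A+t_3I+S(X)$, and put $a=-(t_3I+S(X))z\in\mathcal A(z)$. Since $\mathcal A_{t_2}(z+t_2a)=a$, the point $z+t_2a$ solves the previous equation up to an error $O(t_2)$. Strong monotonicity then gives convergence to $z$ as $t_2\to0$.

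The last limit is [25, Theorem 23.44]: for a maximal monotone $\mathcal B$, the zero of $\mathcal B+tI$ tends to the least-norm zero of $\mathcal B$ as $t\downarrow0$, and tends to infinity if $\mathcal B$ has no zero. We apply it to $\mathcal B=\mathcal A+S(X)$. ∎

**Lemma 13.** *Let $W\ge0$ be a polynomial of degree at most $16$ along the direction $\alpha$. Then $|\mathbb E\,\partial_\alpha^kW(\gamma)|\le C\|\alpha\|^k\,\mathbb EW(\gamma)$ for $k=1,2$, with $C$ absolute.*

*Proof.* Normalize $\|\alpha\|=1$ and condition on the component of $\gamma$ orthogonal to $\alpha$. On the finite-dimensional space of univariate polynomials of degree at most $16$, the map $\varphi\mapsto\mathbb E|\varphi(g)|$ is a norm. The linear functional $\varphi\mapsto\mathbb E\varphi^{(k)}(g)$ is bounded with respect to it. ∎

The last lemma is the reverse heat flow of [19], in the form needed here.

**Lemma 14.** *Let $\nu$ satisfy A-1(b). For every small $t>0$ there is a random variable $Y$, with $\mathbb E|Y|^5\le C$, such that the law of $Y+\sqrt t\,g$ is within $Ct^{60}$ of $\nu$ in total variation and in each of its first four moments.*

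*Proof.* Let $\varrho=e^{-V}$ and $\|\varphi\|_*=\int(1+|x|^5)|\varphi|\,dx$. Let $H_s$ denote convolution with $\mathcal N(0,s)$; it is uniformly bounded in this norm for $s\le1$. Define
$$\varrho_s=\sum_{k=0}^{59}\frac{(-s/2)^k}{k!}\varrho^{(2k)}.$$
The sum telescopes under the heat operator:
$$\frac d{ds}H_s\varrho_s=\frac{(-s/2)^{59}}{2\cdot59!}\,H_s\varrho^{(120)}.$$
Every derivative of $\varrho$ is bounded by $\varrho$ times a polynomial. Integrating in $s$ therefore gives $\|H_t\varrho_t-\varrho\|_*\le Ct^{60}$.

For the same reason, $\varrho_t=(1+h)\varrho$ with $|h(x)|\le Ct(1+|x|)^C$. The negative part of $1+h$ is at most $|h|^{60}$. Since all moments of $\nu$ are finite, the negative part of $\varrho_t$ has norm at most $Ct^{60}$.

Let $Y$ have density proportional to the positive part of $\varrho_t$. This density is within $Ct^{60}$ of $\varrho_t$ in $\|\cdot\|_*$, and all the claims follow. ∎
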